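# The price of a nonnegative objective in risk-based anomaly detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hien, Patra and Ben Taieb regularize their shallow anomaly detector so that its unbiased risk objective, which gives weight $a$ to the unlabeled data, is never negative. We determine how small such a regularizer can be and what it guarantees. The class prior is known, and errors are measured in expectation on the unlabeled points.

Firstly, consider any family of problems whose labels the model represents exactly. For the squared loss, the cheapest convex penalty that keeps the objective nonnegative costs $a$ times the minimax risk, up to a term that vanishes with the amount of unlabeled data. With enough unlabeled data, tuning the weight of a fixed convex regularizer can be exponentially more expensive.

Secondly, for arbitrary distributions, we ask whether nonnegativity alone bounds the detection error by a constant times the best penalized risk, with no complexity term. We find the optimal constant, finite or infinite, for every loss with infimum zero whose objective is convex term by term. For the squared loss it is $(1+a^{-1/2})^2$. For the hinge and double hinge losses, a bound holds under ridge and $l_1$ penalties but fails under general convex penalties. For the sigmoid and ramp losses, it fails even under a ridge penalty.

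## 1 Introduction

In semi-supervised anomaly detection (AD), one observes some normal instances, some anomalies, and an unlabeled sample containing both. If the proportion of anomalies is known, the three samples give an unbiased estimator of the classification risk (du Plessis et al., 2015; Sakai et al., 2017). This estimator contains a subtraction and can be negative. Kiryo et al. (2017) observed that negative values go together with overfitting, and proposed to clip the offending part at zero.

Hien et al. (2023) proposed a second remedy for linear models. They keep the unbiased estimator and add a regularizer large enough to make the whole objective nonnegative. Their Theorem 1 gives sufficient weights for the ridge and $l_1$ regularizers. Two questions remain. The weights do not decrease with the sample sizes, so one may ask how far they can be reduced. Moreover, the risk bounds of that paper rest on Rademacher complexities and make no use of this regularization, so one may ask what it achieves.

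The two questions turn out to be the same. A convex penalty that makes the objective nonnegative implicitly predicts the hidden labels of the unlabeled data, and its value at the target pays for every wrong prediction.

**Contributions** Our results are as follows.

- We prove a lower bound for every data-dependent convex penalty that ensures nonnegativity, and we construct a matching penalty. On every noiseless family, the least cost is $a$ times the minimax risk for the squared and modified Huber losses, up to an explicit sampling term. For seminorms and three Lipschitz losses, the minimax detection error plays the same role (Theorem 1).
- We give a $(k+1)$-dimensional example in which penalties of the form $\lambda\mathbf R(w)$, with only $\lambda$ depending on the data, cannot be optimal. For the squared loss, their cost is at least of order $k/n_n$, where $n_n\ge k$ is the number of labeled anomalies. The optimal cost is exponentially small in $n_n/k$ when unlabeled data are plentiful (Theorem 2).
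- For arbitrary distributions and termwise convex objectives, we find the sharp constant with which nonnegativity bounds the detection error. The lower bound applies to all detectors. For the squared loss, the minimizer of the objective attains the optimal constant for the risk (Theorem 3 and Corollary 1).
- Under ridge regularization, such a bound exists for the five unbounded losses listed by Hien et al. and does not exist for their two bounded losses (Theorems 3 and 4).

**Organization** Section 2 fixes the setting. Section 3 determines the price of nonnegativity, and Section 4 gives the risk bounds. Section 5 discusses related work, Section 6 states limitations, and Section 7 concludes. The proofs are in the supplementary material.

## 2 Background on risk estimators

Let $(x,y)$ have distribution $P$, where $y=+1$ means normal and $y=-1$ means anomalous. We take the input space countable, only to avoid questions of measurability. The class priors $\pi_p,\pi_n\in(0,1)$ are known. We observe independent samples of $n_p$ normal points, $n_n$ anomalies, and $n_u$ unlabeled points $x_i^u$ from the marginal $p$. Averages over these samples are written $\hat E_p$, $\hat E_n$ and $\hat E_u$.

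The hidden label of $x_i^u$ is $y_i$. We put $\eta_i=\mathbf 1\{y_i=-1\}$, $\bar\eta=\hat E_u\eta_i$, and
$$\delta=\mathbb E|\bar\eta-\pi_n|\le\sqrt{\pi_n/n_u}.$$
We write $[t]_+=\max\{t,0\}$ and $[t]_-=[-t]_+$.

**Unbiased risk estimator** Let $\ell(t,y)\ge0$ be a loss, and let $\ell^\pm(t)=\ell(t,\pm1)$. The model $\mathcal G$ is a linear space of bounded functions. We assume no common bound on these functions and no bound on the dimension. The risk is $\mathcal R(g)=\mathbb E\,\ell(g(x),y)$. For $a\in(0,1]$, it has the unbiased estimator
$$\hat{\mathcal R}(g)=a\hat E_u\ell^+(g)+(1-a)\pi_p\hat E_p\ell^+(g)+\pi_n\hat E_n\big[\ell^-(g)-a\ell^+(g)\big].\tag{1}$$
For $a<1$ this is the estimator $\hat{\mathcal R}^2_s$ of Hien et al. The case $a=1$ is the negative-unlabeled estimator $\hat{\mathcal R}_{nu}$. The difference $\hat{\mathcal R}-a\hat{\mathcal R}_{nu}$ is $1-a$ times the supervised empirical risk, so
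$$\hat{\mathcal R}\ge a\hat{\mathcal R}_{nu}.\tag{2}$$

**Losses** We call (1) *termwise convex* if $\ell^+$ and $\ell^--a\ell^+$ are convex. This holds for convex losses that are *linear-odd*, meaning $\ell^-(t)-\ell^+(t)=st$ for a constant $s$. Table 1 lists the seven losses of Hien et al. The first four are linear-odd.

*Table 1: Losses, written as $\ell(t,y)=\ell(z)$ with $z=ty$.*

| Name | $\ell(z)$ | $s$ |
|---|---|---|
| Squared | $\frac12(1-z)^2$ | 2 |
| Modified Huber | $[1-z]_+^2$ if $z\ge-1$, otherwise $-4z$ | 4 |
| Logistic | $\ln(1+e^{-z})$ | 1 |
| Double hinge | $\max\{0,(1-z)/2,-z\}$ | 1 |
| Hinge | $[1-z]_+$ | – |
| Sigmoid | $1/(1+e^z)$ | – |
| Ramp | $\min\{1,[1-z]_+/2\}$ | – |

**Detectors** A *detector* maps the sample to $\theta\in[0,1]^{n_u}$, where $\theta_i$ is the probability of flagging $x_i^u$. A *scorer* maps the sample to $v\in\mathbb R^{n_u}$. We measure them by
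$$\mathrm{Err}_P(\theta)=\mathbb E\,\hat E_u|\theta_i-\eta_i|,\qquad \mathrm{Risk}_P(v)=\mathbb E\,\hat E_u\ell(v_i,y_i).$$
These are also ordinary test errors for rules that use $n_u-1$ unlabeled points. Indeed, a test point can be inserted at a uniformly random position in the unlabeled sample. Conversely, each unlabeled point can be treated as the test point for the others.

## 3 The price of nonnegativity

**Definition 1.** A *penalty* assigns to each sample a convex function $\Omega:\mathcal G\to[0,\infty]$. It is *safe* if the objective $F=\hat{\mathcal R}+\Omega$ is nonnegative on $\mathcal G$ for every sample.

A convex regularizer $\lambda\mathbf R(w)\ge0$ defines a penalty by taking the infimum over the parameters $w$ that represent $g$. The definition also allows convex constraints, additive constants, and arbitrary dependence on the data.

Let $\mathcal P$ be a family of distributions with the given priors. We call it *noiseless* if each $P\in\mathcal P$ has a target $g_P\in\mathcal G$ with $g_P(x)=y$ almost surely. For example, the labels may come from any class of binary classifiers, with $\mathcal G$ its linear span. The *price* of a penalty is
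$$\sup_{P\in\mathcal P}\mathbb E\,\Omega(g_P).$$
This is the term that the penalty contributes to an oracle inequality.

Let $\Pi$ be the infimum of the price over safe penalties, and let $\Pi_{\rm sn}$ be the infimum over safe penalties that are seminorms for every sample. We compare them with the minimax quantities
$$\mathcal M_\ell=\inf_v\sup_{P\in\mathcal P}\mathrm{Risk}_P(v),\qquad \mathcal M_{01}=\inf_\theta\sup_{P\in\mathcal P}\mathrm{Err}_P(\theta).$$

**Theorem 1 (Price of nonnegativity).** *Let $\mathcal P$ be any noiseless family, and let the sample sizes be arbitrary.*

*(i) For the squared and modified Huber losses,*
$$a\max\{\mathcal M_\ell,\ s\delta/2\}\le\Pi\le a(\mathcal M_\ell+s\delta/2).$$

*(ii) For the modified Huber, logistic and double hinge losses,*
$$as\max\{\mathcal M_{01},\ \delta/2\}\le\Pi_{\rm sn}\le as(\mathcal M_{01}+\delta).$$

The two sides differ by a factor of at most 2 in (i) and 3 in (ii), and their difference tends to zero as $n_u\to\infty$. The upper bound in (ii) comes from a seminorm of rank one, built from a detector $\theta$:
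$$\Omega_\theta(g)=as\,\big|\pi_n\hat E_ng-\hat E_u[\theta_i\,g(x_i^u)]\big|.\tag{3}$$

Part (ii) extends to separation with a margin. If we only assume $1\le y\,g_P(x)\le K$ almost surely, then
$$as\,\mathcal M_{01}\le\Pi_{\rm sn}\le asK\Big(\mathcal M_{01}+\sqrt{\pi_n^2/n_n+\pi_n/n_u}\Big).\tag{4}$$

**Fixed regularizers** The shape of (3) depends on the data. The next example shows that this is necessary. Let $\pi_n\le1/2$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Give mass $\pi_n/k$ to each of $\pm e_1,\dots,\pm e_k$ and mass $1-2\pi_n$ to $e_0$. The model consists of the functions $\langle w,x\rangle$. For $\sigma\in\{\pm1\}^k$, set $w_\sigma=(1,\sigma)$ and $y=\langle w_\sigma,x\rangle$. We call this noiseless family $\mathcal P_k$.

**Theorem 2 (Fixed and adaptive regularizers).** *Consider $\mathcal P_k$ with $2\le k\le n_n$.*

*(i) Let $\mathbf R:\mathbb R^{k+1}\to[0,\infty)$ be convex and chosen before seeing the data. Let $\lambda\ge0$ be any function of the sample such that $\lambda\mathbf R$ is safe.*

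- *For the squared loss, the price is at least $a^2\pi_nk/(40n_n)$.*
- *For the modified Huber and double hinge losses, the price is at least $\frac1{26}as\pi_n\sqrt{k/n_n}$, provided $\mathbf R(2w)\le4\mathbf R(w)$ for all $w$.*

*(ii) For the four linear-odd losses, the least safe multiple of $\|w\|_2$ has price at most*
$$as\sqrt{(k+1)(\pi_n^2/n_n+\pi_n/n_u)}.$$

*(iii) For the same four losses, some safe seminorm has price at most $as(\pi_ne^{-n_n/k}+\delta)$.*

Norms and squared norms satisfy the growth condition in (i). Part (ii) shows that the second bound in (i) has the right order when $n_u\ge n_n/\pi_n$.

For comparison, the ridge weight of Hien et al., with their tabulated constants, is at least $as\pi_n$ on this family. Thus, for the modified Huber and double hinge losses with plentiful unlabeled data, there are three levels of price in units of $as\pi_n$. Their prescription costs at least $k$. The best tuned norm costs order $\sqrt{k/n_n}$. The best seminorm costs at most $e^{-n_n/k}$.

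## 4 Risk bounds from nonnegativity

We now allow any distribution $P$. Define the best penalized risk
$$J_P=\inf_{g\in\mathcal G}\{\mathcal R(g)+\mathbb E\,\Omega(g)\}.$$
We seek the least $C$ such that every safe penalty admits a detector with $\mathrm{Err}_P\le CJ_P$ for all $P$, whatever the model and the sample sizes.

Consider a normal point with score $\alpha$ and an anomaly with score $\beta$. Set
$$r(\alpha,\beta)=\frac{\ell^+(\alpha)+\ell^-(\beta)}2,\qquad d(\alpha,\beta)=\frac{\ell^+(\alpha)+\ell^+(\beta)}2-\ell^+\Big(\frac{\alpha+\beta}2\Big).$$
Here $r$ is their average loss, and $d$ is the saving in the unlabeled term when both scores are replaced by their mean. For convex $\ell^\pm$, define
$$\kappa=\max_{0\le\omega\le1}\ \inf_{\alpha,\beta}\ \big\{(1-\omega)\,r(\alpha,\beta)+\omega a\,d(\alpha,\beta)\big\}.\tag{5}$$
The maximum is attained because the infimum is upper semicontinuous in $\omega$.

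**Theorem 3 (Sharp error bound).**

*(i) Suppose that (1) is termwise convex and $\kappa>0$. For every model, all sample sizes and every safe penalty, there is a detector such that*
$$\mathrm{Err}_P\le\frac{J_P}{2\kappa}\quad\text{for every }P.$$

*(ii) Suppose that $\ell^+$ and $\ell^-$ are convex with infimum zero. Let $0<m\le\min\{\pi_p,\pi_n\}$ and $\varepsilon>0$. There are sample sizes, a finite-dimensional model, a safe penalty and a finite family of distributions with $J_P\le2\kappa m+\varepsilon$ throughout, such that every detector has $\mathrm{Err}_P\ge m-\varepsilon$ for some member.*

When both sets of hypotheses hold, the optimal constant is therefore $1/(2\kappa)$, even for arbitrarily small errors. If $\kappa=0$, part (ii) shows that no finite constant exists.

For smooth losses the minimizer of the objective also satisfies such a bound. We state it for penalties that need not be safe.

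**Corollary 1 (Bound for the minimizer).** *Take the squared, modified Huber or logistic loss and any penalty. Suppose that, for every sample, $F$ has a minimizer $\hat g$ with finite value, and let $\Delta=[F(\hat g)]_-$. Then classifying the unlabeled points by the sign of $\hat g$ gives*
$$\mathrm{Err}_P\le\frac{J_P+\mathbb E\Delta}{\kappa}.$$
*For the squared loss, the scores $v_i=\hat g(x_i^u)$ satisfy*
$$\mathrm{Risk}_P(v)\le(1+a^{-1/2})^2\,(J_P+\mathbb E\Delta).$$
*No scorer achieves a smaller constant uniformly over models, sample sizes and safe penalties.*

This gives a rigorous link between overfitting and negative empirical risk for these losses. An error above $J_P/\kappa$ forces the objective to go negative, by an expected amount of at least $\kappa$ times the excess.

The hinge and double hinge losses have $\kappa=0$, since $r(1,-1)=d(1,-1)=0$. A growth condition on the penalty restores the guarantee for them. It does not help the two bounded losses.

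**Theorem 4 (Hinge losses and bounded losses).** *Let $\pi_n\le1/2$.*

*(i) Take the hinge or double hinge loss. Every safe penalty with $\Omega(2g)\le4\Omega(g)$ for all $g$ admits a detector with $\mathrm{Err}_P\le20J_P/a$ for every $P$. The constant cannot be replaced by one below $1/(2a)$.*

*(ii) Take the sigmoid or ramp loss. For all $n_p,n_n$ and $\varepsilon>0$, there are $k$, $n_u$ and a safe ridge penalty with $J_P\le\varepsilon$ on all of $\mathcal P_k$, such that every detector has $\mathrm{Err}_P\ge\pi_n-\varepsilon$ for some $P\in\mathcal P_k$.*

The detector that flags nothing has error $\pi_n$, so the failure in (ii) is as large as possible.

*Table 2: The optimal constant $C$ for $\pi_n\le1/2$. The values of $\kappa$ are derived in A.7. The number $\tau>0$ solves $\ln(1+e^{-\tau})=a\ln\cosh(\tau/2)$.*

| Loss | All safe penalties | Safe penalties with $\Omega(2g)\le4\Omega(g)$ |
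|---|---|---|
| Squared | $(1+a^{-1/2})^2$ | no larger |
| Modified Huber | $\frac12(1+a^{-1/2})^2$ | no larger |
| Logistic | $1/(2\ln(1+e^{-\tau}))$ | no larger |
| Hinge, double hinge | $\infty$ | between $1/(2a)$ and $20/a$ |
| Sigmoid, ramp | $\infty$ | $\infty$ |

At the default $a=0.1$ of Hien et al., the first three constants are about $17.3$, $8.7$ and $7.2$. They diverge as $a\to0$, where the objective becomes supervised and is nonnegative automatically.

**Clipping** Convexity of the penalty cannot be dropped. The nonnegative estimator $\hat{\mathcal R}^1_s$ of Hien et al. equals
$$\hat{\mathcal R}(g)+a\big[\pi_n\hat E_n\ell^+(g)-\hat E_u\ell^+(g)\big]_+.$$
The expression in brackets has nonpositive mean. On $\mathcal P_k$, the expected correction at $t\,g_P$ is therefore at most $\max\{\ell(t),\ell(-t)\}(n_n^{-1/2}+n_u^{-1/2})$, for every $k$. So for each loss in Table 1 the analogue of $J_P$ can be made arbitrarily small, while the minimax error tends to $\pi_n$ as $k\to\infty$ (Lemma 2).

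## 5 Related work

**Risk estimators** Convex unbiased estimators for positive-unlabeled learning are due to du Plessis et al. (2015), and the combination (1) is due to Sakai et al. (2017). Hirose et al. (2026) minimize the variance over linear rewritings of the risk. Kiryo et al. (2017) and Lu et al. (2020) introduce corrections that remove negative values, and analyze them through Rademacher complexity. Coudray et al. (2022) and Mansouri and Ben-David (2025) prove lower bounds for positive-unlabeled classification.

The closest result to ours is the sufficient condition in Theorem 1 of Hien et al. (2023). We know of no earlier lower bound on the regularization needed for nonnegativity, and of no error bound that follows from nonnegativity alone.

**Guarantees from unlabeled data** Schuurmans and Southey (2002) use distances on unlabeled data to detect overfitting, and Kääriäinen (2005) derives error bounds from disagreement. The triangle inequality in Corollary 1 is in the same spirit. Balsubramani and Freund (2015) obtain minimax transductive predictions by duality, starting from valid bounds on the errors of an ensemble. Our bounds need no estimate that is valid simultaneously over the model.

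The seminorm (3) is a mean-matching residual, as in Huang et al. (2007). The idea that matching such means yields accurate labels also appears in multiaccuracy (Kim et al., 2019). The passage between transductive and test error is the leave-one-out argument of Haussler et al. (1994).

## 6 Limitations

Our bounds hold in expectation and assume a known class prior. They concern the unlabeled points, or a test point added to them before fitting. They do not bound the error of a previously fitted $\hat g$ on new inputs.

Theorem 1 needs noiseless labels, and its optimal penalties are built from minimax rules, which may be hard to compute. The lower bound in Theorem 3 uses a convex constraint, so the exact constants for ridge penalties alone may be smaller. Our upper bounds do not cover nonlinear models such as deep networks.

## 7 Conclusion

In the settings of Theorem 1, finding a cheap penalty that makes the unbiased objective nonnegative is statistically equivalent to solving the detection problem. This identifies how far the regularization of Hien et al. can be reduced, and Theorem 2 shows that tuning its weight does not suffice to reach that limit. For arbitrary distributions, nonnegativity under ridge regularization gives an error bound without a complexity term for their five unbounded losses, and no such bound for their two bounded losses. The exact constants for ridge penalties remain open.

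---

# Supplementary material

## A Technical proofs

Throughout, $g_i=g(x_i^u)$, and $\hat p_u$ is the empirical distribution of the unlabeled sample. On a space of $N$ points, Cauchy–Schwarz gives $\mathbb E\|\hat p_u-p\|_1\le\sqrt{N/n_u}$.

### A.1 Two lemmas

The first lemma is a form of the convex sandwich theorem.

**Lemma 1.** *Fix the sample. Let $f:\mathbb R\to\mathbb R$ and $G:\mathcal G\to(-\infty,\infty]$ be convex, and suppose that $H(g)=a\hat E_uf(g_i)+G(g)\ge0$ on $\mathcal G$. Then there are affine functions $L_i\le f$ such that $B_i=f-L_i$ satisfies*
$$a\hat E_uB_i(g_i)\le H(g)\quad\text{for all }g\in\mathcal G.\tag{6}$$
*If $f$ is differentiable and $\hat g$ minimizes $H$ with finite value, then $L_i$ can be taken to be the tangent to $f$ at $\hat g_i$.*

*Proof.* We may assume $G\not\equiv\infty$. Put $\Phi(t)=a\hat E_uf(t_i)$ for $t\in\mathbb R^{n_u}$. The sets
$$\{(t,\rho):\rho<-\Phi(t)\}\quad\text{and}\quad\{((g_i)_i,\rho):g\in\mathcal G,\ \rho\ge G(g)\}$$
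are nonempty, convex and disjoint, so a hyperplane separates them. It is not vertical, because the first set projects onto all of $\mathbb R^{n_u}$. Hence there is an affine function $\Lambda(t)=c+a\hat E_u[u_it_i]$ with $\Lambda\le\Phi$ and $\Lambda((g_i)_i)+G(g)\ge0$ for all $g$.

Let $c_i=\inf_t\{f(t)-u_it\}$. The inequality $\Lambda\le\Phi$ shows that each $c_i$ is finite and that $c\le a\hat E_uc_i$. So $L_i(t)=c_i+u_it$ satisfies $L_i\le f$ and $a\hat E_uL_i(g_i)+G(g)\ge0$. This is (6).

For the last claim, optimality of $\hat g$ along the segment towards $g$, with convexity of $G$, gives
$$G(g)-G(\hat g)\ge-a\hat E_u[f'(\hat g_i)(g_i-\hat g_i)].$$
With the tangents as $L_i$, it follows that $a\hat E_uB_i(g_i)\le H(g)-H(\hat g)\le H(g)$. ∎

In each application, $H$ is determined by the observed sample. Hence so are the $L_i$.

The second lemma is a standard no-free-lunch argument.

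**Lemma 2.** *Suppose the input space contains $k$ disjoint pairs of points, each point having mass $m/k$. Let $\sigma_j\in\{\pm1\}$ specify which member of pair $j$ is anomalous, the other being normal. Suppose nothing else depends on $\sigma\in\{\pm1\}^k$. Then every detector has error at least $m(1-(n_p+n_n)/k)$ for some $\sigma$. The same bound holds for the squared-loss risk of every scorer.*

*Proof.* Draw $\sigma$ uniformly. The unlabeled points are independent of $\sigma$ and of the labeled sample. The labeled sample meets at most $n_p+n_n$ pairs. So $x_i^u$ lies in one of the other pairs with probability at least $2m(1-(n_p+n_n)/k)$. On this event, $y_i$ is uniform given the whole sample. The conditional error is then $1/2$, and the conditional squared loss is $(1+v_i^2)/2\ge1/2$. ∎

### A.2 Proof of Theorem 1

**(i)** Let $T_v$ be the tangent to $\ell^+$ at $v$. We allow $v\in\mathbb R$ for the squared loss and $v\in[-1,1]$ for the modified Huber loss. Every affine minorant of $\ell^+$ lies below such a tangent, since its slope is attained in this range. Direct computation gives
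$$(\ell^+-T_v)(y)=\ell(v,y)\quad\text{for }y=\pm1.\tag{7}$$
For both losses, $\mathcal R(g_P)=0$ and $\hat{\mathcal R}(g_P)=a\hat{\mathcal R}_{nu}(g_P)=as(\bar\eta-\pi_n)$.

Let $\Omega$ be safe. Apply Lemma 1 with $f=\ell^+$ and $H=F$, and choose $v_i$ with $L_i\le T_{v_i}$. By (6) and (7),
$$a\,\mathrm{Risk}_P(v)\le\mathbb EF(g_P)=\mathbb E\Omega(g_P)\quad\text{for all }P\in\mathcal P.$$
Thus $\Pi\ge a\mathcal M_\ell$. Also, $F(g_P)\ge0$ forces $\Omega(g_P)\ge as[\pi_n-\bar\eta]_+$, whose mean is $as\delta/2$.

Conversely, take a scorer $v$. Clip it to $[-1,1]$, which does not increase its risk. The affine functional
$$A(g)=\hat E_uT_{v_i}(g_i)+s\pi_n\hat E_ng$$
lies below $\hat{\mathcal R}_{nu}$. By (2), the convex penalty $\Omega=a[A]_-$ is safe. By (7),
$$A(g_P)=s(\bar\eta-\pi_n)-\hat E_u\ell(v_i,y_i).$$
Hence $\mathbb E\Omega(g_P)\le a\,\mathrm{Risk}_P(v)+as\delta/2$.

**(ii)** The three losses satisfy $\ell(Mz)/M\to s[z]_-$ as $M\to\infty$. Let $\Omega$ be a safe seminorm. Dividing $F(Mg)\ge0$ by $M$ and passing to the limit gives
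$$H(g):=as\hat E_u[g]_-+(1-a)s\pi_p\hat E_p[g]_-+s\pi_n\hat E_n\big([g]_+-a[g]_-\big)+\Omega(g)\ge0.$$
The function $[t]_+-a[t]_-$ is convex, so Lemma 1 applies with $f(t)=s[t]_-$. Each affine minorant of $f$ satisfies $L_i(t)\le-s\theta_it$ for some $\theta_i\in[0,1]$. Therefore
$$B_i(t)\ge s[t]_-+s\theta_it=s|t|\,|\theta_i-\eta_i|\quad\text{whenever }y_it>0.\tag{8}$$
We have $H(g_P)=as(\bar\eta-\pi_n)+\Omega(g_P)$. So (6) and (8) give $as\,\mathrm{Err}_P(\theta)\le\mathbb E\Omega(g_P)$. As before, $H(g_P)\ge0$ gives $\mathbb E\Omega(g_P)\ge as\delta/2$.

Conversely, any nonnegative linear-odd loss satisfies $\ell^+(t)\ge\max\{0,-st\}\ge-s\theta t$ for $\theta\in[0,1]$. With (2), this shows that (3) is safe for every detector. Since $-\theta_iy_i=\eta_i-|\theta_i-\eta_i|$,
$$\mathbb E\Omega_\theta(g_P)=as\,\mathbb E\Big|\bar\eta-\pi_n-\hat E_u|\theta_i-\eta_i|\Big|\le as\big(\mathrm{Err}_P(\theta)+\delta\big).\tag{9}$$
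This proves (ii). ∎

**Proof of Inequality (4).** The functional $H-\Omega$ is the estimator (1) for the loss $s[z]_-$. Thus $\mathbb EH(g_P)=\mathbb E\Omega(g_P)$ under the margin assumption, and (6) and (8) give the lower bound. For the upper bound,
$$\frac{\Omega_\theta(g_P)}{as}\le\big|\pi_n\hat E_ng_P-\hat E_u[\eta_ig_P(x_i^u)]\big|+K\hat E_u|\theta_i-\eta_i|.$$
The variable inside the first absolute value is centered, with variance at most $K^2(\pi_n^2/n_n+\pi_n/n_u)$. ∎

### A.3 Proof of Theorem 2

**(i)** Fix a $\sigma$ that maximizes $\mathbf R(w_\sigma)$, and work under its distribution. By convexity, $\mathbf R\le\mathbf R(w_\sigma)$ on the cube $Q=\{1\}\times[-1,1]^k$.

Let $N_j$ count the labeled anomalies equal to $-\sigma_je_j$. Put
$$Z_j=N_j-n_n/k,\qquad \xi_j=\pi_nN_j/n_n-\hat p_u(-\sigma_je_j).$$
Both are centered. Since the samples are independent,
$$S:=\frac{\pi_nk}{2n_n}\,\mathbb E|Z_1|=\sum_j\mathbb E[\xi_j\mathbf 1\{Z_j>0\}]=-\sum_j\mathbb E[\xi_j\mathbf 1\{Z_j<0\}].$$
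The binomial variance $V=\mathbb EZ_1^2$ is at least $n_n/(2k)\ge1/2$, so $\mathbb EZ_1^4\le V+3V^2\le5V^2$. Hölder's inequality gives $\mathbb E|Z_1|\ge V^{3/2}(\mathbb EZ_1^4)^{-1/2}\ge\sqrt{V/5}$. Also $\mathbb E|Z_1|\le2n_n/k$. Therefore
$$\pi_n\sqrt{k/(40n_n)}\le S\le\pi_n.\tag{10}$$

*Squared loss.* Put $h=aS/\pi_n\le1$ and $h_j=h\mathbf 1\{Z_j<0\}$. Take $w_0=1$ and $w_j=\sigma_j(1-h_j)$, so that $w\in Q$. Expanding (1) gives
$$\hat{\mathcal R}(w)=\sum_j\Big(-2a\xi_j(1-h_j)+\tfrac12q_jh_j^2\Big),$$
where $q_j\ge0$ is the mass of $\{\pm e_j\}$ under $a\hat E_u+(1-a)(\pi_p\hat E_p+\pi_n\hat E_n)$. Since $\mathbb Eq_j=2\pi_n/k$,
$$\mathbb E\hat{\mathcal R}(w)\le-2ahS+\pi_nh^2=-a^2S^2/\pi_n.$$
Safety gives $\lambda\mathbf R(w_\sigma)\ge\lambda\mathbf R(w)\ge-\hat{\mathcal R}(w)$. Take expectations and apply (10).

*Modified Huber and double hinge losses.* Put $t_j=1+\mathbf 1\{Z_j>0\}$, $w_0=2$ and $w_j=\sigma_jt_j$. Then $w/2\in Q$, so $\mathbf R(w)\le4\mathbf R(w_\sigma)$. Both losses vanish on $[1,\infty)$ and satisfy $\ell(-2)-\ell(-1)=s$. Hence
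$$\hat{\mathcal R}(w)=-a\sum_j\ell(-t_j)\,\xi_j,\qquad \mathbb E\hat{\mathcal R}(w)=-asS.$$
Safety gives $\mathbb E[\lambda\mathbf R(w_\sigma)]\ge asS/4$. Apply (10) and $4\sqrt{40}<26$.

**(ii)** Let $\zeta=\pi_n\hat E_nx-\hat E_u[\eta_ix_i^u]$. For $g=\langle w,\cdot\rangle$, the linear-odd identity gives
$$\hat{\mathcal R}_{nu}(g)=\hat E_u\ell(g_i,y_i)+s\langle w,\zeta\rangle\ge-s\|\zeta\|_2\|w\|_2.$$
By (2), the least safe weight, which is a function of the observed sample, is at most $as\|\zeta\|_2$. The vector $\zeta$ is centered, and $\mathbb E\|\zeta\|_2^2\le\pi_n^2/n_n+\pi_n/n_u$. Finally, $\|w_\sigma\|_2=\sqrt{k+1}$.

**(iii)** Label $e_0$ as normal. On each pair $\{\pm e_j\}$ that contains a labeled anomaly, use the labels it reveals. On the other pairs, use $\theta_i=1/2$. This detector has error $\pi_n(1-1/k)^{n_n}\le\pi_ne^{-n_n/k}$. Apply (9), which holds for all four losses. ∎

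### A.4 Proof of Theorem 3

**(i)** Let $\omega$ attain the maximum in (5). Apply Lemma 1 with $f=\ell^+$ and $H=F$. For $y=\pm1$, define
$$M_i(y)=\inf_t\{(1-\omega)\ell(t,y)+\omega aB_i(t)\}\ge0.$$
Because $L_i$ is affine and $B_i\ge0$,
$$B_i(\alpha)+B_i(\beta)=2d(\alpha,\beta)+2B_i\Big(\frac{\alpha+\beta}2\Big)\ge2d(\alpha,\beta).\tag{11}$$
It follows that $M_i(+1)+M_i(-1)\ge2\kappa$. Use the detector
$$\theta_i=\frac{M_i(+1)}{M_i(+1)+M_i(-1)}.\tag{12}$$
It satisfies $|\theta_i-\eta_i|\le M_i(y_i)/(2\kappa)$.

Fix $g\in\mathcal G$, and take $t=g_i$ in the definition of $M_i(y_i)$. By (6) and unbiasedness,
$$\mathbb E\hat E_uM_i(y_i)\le(1-\omega)\mathcal R(g)+\omega\,\mathbb EF(g)\le\mathcal R(g)+\mathbb E\Omega(g).\tag{13}$$
Taking the infimum over $g$ proves (i).

**(ii)** Put $\varepsilon'=\varepsilon/4$.

*Step 1: choice of scores.* The convex hull of the points $(r(\alpha,\beta),\,a\,d(\alpha,\beta))$ meets the open quadrant $(-\infty,\kappa+\varepsilon')^2$. Otherwise a separating line, whose normal must be nonnegative, would give an $\omega$ for which the infimum in (5) is at least $\kappa+\varepsilon'$. Since the quadrant is open, we may use rational convex weights. Thus there is a finite list of pairs $(\alpha,\beta)$, with repetitions, whose averages satisfy
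$$\max\{\bar r,\ a\bar d\}\le\kappa+\varepsilon'.\tag{14}$$

For each pair, replace $\alpha$ and $\beta$ by minimizers of $\ell^+$ and $\ell^-$, respectively, on the closed interval between the original scores. This does not increase $r$. It does not increase $d$ either, because the midpoint gap of a convex function can only decrease when an endpoint moves inward.

On the new interval, $\ell^+$ is smallest at $\alpha$, and hence by convexity largest at $\beta$. Also $\ell^-$ is smallest at $\beta$. So $\ell^--a\ell^+$ is smallest at $\beta$.

*Step 2: construction.* Repeat the list to obtain $k$ score pairs $(\alpha_j,\beta_j)$ with the same averages. Take $k$ pairs of points as in Lemma 2. Add a normal point $x^+$ of mass $\pi_p-m$ and an anomalous point $x^-$ of mass $\pi_n-m$. Choose $c^\pm$ with $\ell^\pm(c^\pm)\le\varepsilon'$.

Let $\mathcal G$ consist of all functions on this space. Let $\mathcal C$ be the compact convex set of those $g$ such that

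- $g(x^\pm)=c^\pm$, and
- the two values of $g$ on pair $j$ lie between $\alpha_j$ and $\beta_j$ and have sum $\alpha_j+\beta_j$.

Put $\Delta=[\min_{\mathcal C}\hat{\mathcal R}]_-$. Define $\Omega=\Delta$ on $\mathcal C$ and $\Omega=\infty$ elsewhere. This penalty is convex and safe.

*Step 3: the penalized risk.* Let $g_\sigma\in\mathcal C$ equal $\alpha_j$ on the normal member of pair $j$ and $\beta_j$ on the anomalous member. Then $\mathcal R(g_\sigma)\le2m\bar r+\varepsilon'$.

By Step 1, $g_\sigma$ minimizes every labeled summand of (1) over $\mathcal C$. For $g\in\mathcal C$, convexity on each pair gives
$$\mathbb E_{x\sim p}\big[\ell^+(g(x))-\ell^+(g_\sigma(x))\big]\ge-2m\bar d.$$
Let $K$ bound both losses on all values taken by functions in $\mathcal C$. It does not depend on $k$. For all $g\in\mathcal C$ we obtain
$$\hat{\mathcal R}(g)\ge\hat{\mathcal R}(g_\sigma)-2ma\bar d-K\|\hat p_u-p\|_1.$$
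Consequently,
$$\Delta\le[2ma\bar d-\mathcal R(g_\sigma)]_++|\hat{\mathcal R}(g_\sigma)-\mathcal R(g_\sigma)|+K\|\hat p_u-p\|_1.$$
Since $J_P\le\mathcal R(g_\sigma)+\mathbb E\Delta$, this yields
$$J_P\le\max\{\mathcal R(g_\sigma),\,2ma\bar d\}+K\Big(\frac1{\sqrt{n_p}}+\frac1{\sqrt{n_n}}+\frac{1+\sqrt{2k+2}}{\sqrt{n_u}}\Big).$$
By (14), the maximum is at most $2\kappa m+\varepsilon/2$.

Choose $n_p$ and $n_n$ so that their two terms total at most $\varepsilon/4$. Next choose $k\ge(n_p+n_n)/\varepsilon$. Finally choose $n_u$ so that the last term is at most $\varepsilon/4$. Then $J_P\le2\kappa m+\varepsilon$ for every $\sigma$, and Lemma 2 gives the error bound. ∎

### A.5 Proof of Corollary 1

The penalty $\Omega+\Delta$ is safe and has the same minimizers. We may therefore assume $\Delta=0$. Use the tangents at $\hat g_i$ in Lemma 1.

Suppose $y_i\hat g_i\le0$. We claim that $M_i(y_i)\ge\kappa$. Consider any $t$ in the infimum defining $M_i(y_i)$.

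- If $y_it\le0$, then $\ell(t,y_i)\ge\ell(0)=r(0,0)$ and $B_i(t)\ge0=d(0,0)$.
- If $y_it>0$, then $\ell(t,y_i)=r(|t|,-|t|)$. Zero lies between $\hat g_i$ and $t$, so convexity gives $B_i(t)\ge\ell(t)-\ell(0)-\ell'(0)t$. The right side equals $d(|t|,-|t|)$, because $\ell'(0)=-s/2$ and $\ell(-t)=\ell(t)+st$.

In both cases, (5) proves the claim. The error bound now follows from (13).

For the squared loss, (6) reads $\frac a2\hat E_u(g_i-\hat g_i)^2\le F(g)$. Minkowski's inequality gives
$$\sqrt{\mathrm{Risk}_P(v)}\le\sqrt{\mathcal R(g)}+\sqrt{\mathbb EF(g)/a}\le(1+a^{-1/2})\sqrt{\mathcal R(g)+\mathbb E\Omega(g)}.$$
For optimality, use the construction of A.4 with the statement of Lemma 2 for scorers. By A.7, $1/(2\kappa)=(1+a^{-1/2})^2$. ∎

### A.6 Proof of Theorem 4

**(i)** For the double hinge loss, put $H=F$. For the hinge loss, put $H(g)=F(g)+a\pi_n\hat E_n[g-1]_+$. This changes the summand for a labeled anomaly into the convex function $[1+t]_++a(t-1)$.

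In both cases $H\ge0$, Lemma 1 applies with $f=\ell^+$, and $\mathbb EH(g)\le2\mathcal R(g)+\mathbb E\Omega(g)$. Both losses satisfy $\ell(2z)\le2\ell(z)$, so
$$\mathbb EH(2g)\le4\big(\mathcal R(g)+\mathbb E\Omega(g)\big).$$

Now define $M_i(y)=\inf_t\{\ell(t,y)+B_i(2t)\}$. By (11),
$$M_i(+1)+M_i(-1)\ge\inf_{\alpha,\beta}\{2r(\alpha,\beta)+2d(2\alpha,2\beta)\}.$$
For the hinge loss, this infimum is at least $1/2$. Indeed, if $\alpha\le1/2$ or $\beta\ge-1/2$, then $2r\ge1/2$. Otherwise $2d(2\alpha,2\beta)=\min\{2\alpha-1,1-2\beta\}$, and the sum is at least $[1-\alpha]_++\min\{2\alpha-1,2\}\ge1/2$.

The double hinge loss is half the hinge loss plus the nonnegative convex function $\frac12[-1-z]_+$. Its infimum is therefore at least $1/4$. For both losses, (6) applied to $2g$ shows that the detector (12) satisfies
$$\mathrm{Err}_P\le4\Big(\mathcal R(g)+\frac{\mathbb EH(2g)}a\Big)\le\frac{20}a\big(\mathcal R(g)+\mathbb E\Omega(g)\big).$$

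For the lower bound, take $\Omega(g)=a\pi_n|\hat E_ng-\hat E_ug|$. For the double hinge loss this is (3) with $\theta_i=\pi_n$, so it is safe. For the hinge loss, safety follows from (2) and the inequalities $\ell^+(t)\ge\pi_n(1-t)$ and $\ell^-(t)-\ell^+(t)\ge t-1$. On $\mathcal P_k$ we have $J_P\le2a\pi_n$. Apply Lemma 2 with $m=\pi_n$ and let $k\to\infty$.

**(ii)** Both losses take values in $[0,1]$, are $1/2$-Lipschitz, and satisfy $\ell(t)+\ell(-t)=1$. Let $p$ be the common marginal of $\mathcal P_k$. For any linear $g$, each pair $\{\pm e_j\}$ contributes exactly $\pi_n/k$ to $\mathbb E_{x\sim p}\ell^+(g(x))$. Since $\ell^--\ell^+\ge-1$, inequality (2) gives
$$\hat{\mathcal R}(w)\ge-\|\hat p_u-p\|_1.$$
Also $\hat{\mathcal R}(0)=1/2$, and the absolute weights in (1) sum to $1+2a\pi_n\le2$. Hence $\hat{\mathcal R}(w)\ge1/2-\|w\|_2$.

Take $\lambda=4\|\hat p_u-p\|_1$. The penalty $\lambda\|w\|_2^2$ is safe: use the second inequality when $\|w\|_2\le1/2$ and the first otherwise. Evaluating at $tw_\sigma$ gives
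$$J_P\le\ell(t)+4t^2(k+1)\sqrt{(2k+1)/n_u}.$$
Choose $t$ with $\ell(t)\le\varepsilon/2$, then $k\ge(n_p+n_n)/\varepsilon$, and then $n_u$ large enough that $J_P\le\varepsilon$. Lemma 2 completes the proof. ∎

### A.7 Derivation of the constants in Table 2

Suppose that every pair $(\alpha,\beta)$ can be replaced by a symmetric pair $(t,-t)$ without increasing $r$ or $d$. The functions $r(t,-t)=\ell(t)$ and $d(t,-t)$ are convex in $t$. The minimax theorem then turns (5) into
$$\kappa=\inf_t\max\{\ell(t),\ a\,d(t,-t)\}.\tag{15}$$
Write $\alpha=b+t$ and $\beta=b-t$.

**Squared loss.** Here $r=\frac12(1-t)^2+\frac12b^2$ and $d=\frac12t^2$, so we may take $b=0$. The infimum in (15) is attained at $t=1/(1+\sqrt a)$, which gives
$$\kappa=\frac{a}{2(1+\sqrt a)^2}.$$

**Modified Huber loss.** For this loss and for the squared loss, clipping both scores to $[-1,1]$ increases neither $r$ nor $d$. On that interval the modified Huber loss is twice the squared loss. So its $\kappa$ is twice as large.

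**Logistic loss.** Put $U=\cosh(b/2)\ge1$ and $W=\sinh(t/2)$. Then
$$e^{2r}=4e^{-t}(U^2+W^2),\qquad e^{2d}=1+W^2/U^2.$$
Choose $t'$ with $\sinh(t'/2)=W/U$. The pair $(t',-t')$ has the same $d$. Its $r$ is no larger, because
$$Ue^{t'/2}=W+\sqrt{U^2+W^2}\ge W+\sqrt{1+W^2}=e^{t/2}.$$
Thus (15) applies with $d(t,-t)=\ln\cosh(t/2)$. Its two terms are equal at $t=\tau$, so $\kappa=\ln(1+e^{-\tau})$.
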